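\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\ent}{\mathsf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\lf}{\underline f}
\DeclareMathOperator{\aconv}{aconv}

\title{Sharp Risk Bounds for Quantile Additive Trend Filtering:\\
The Joint Price of Heavy Tails and Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the error rate of quantile additive trend filtering in terms of the sample size $n$, the dimension $d$ and the total variation budget $V$, with no moment conditions on the errors. For every order $r\ge2$, we bound the Huber loss by a constant times
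\[
d^{\frac{2r-1}{2r+1}}V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}+\frac dn+\frac{V\sqrt d}{n}.
\]
The covariates may be strongly dependent: only the unpenalized polynomial part of the model has to be stable. A matching lower bound shows that this is the minimax rate over such designs, with no logarithmic gap. The last term requires heavy tails and dependence together. When each component has variation of order one, it dominates as soon as $d\gg n^{2/(2r+1)}$. For independent covariates we remove this term and obtain the minimax rate in that setting as well. The results improve both main theorems of Zhang, Ritscher and Madrid Padilla.
\end{abstract}

\textbf{Keywords:} total variation, additive quantile regression, dependent design, minimax rate.

\section{INTRODUCTION}

Quantile regression remains reliable when the errors have heavy tails or unequal scales. Additive models make multivariate regression tractable by fitting one function per covariate. Trend filtering \cite{MG,Tib} fits each such function by a piecewise polynomial whose knots adapt to the data.

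Zhang, Ritscher and Madrid Padilla \cite{ZRM} combined these ideas in quantile additive trend filtering (QATF). Suppose the $(r-1)$th derivatives of the components have total variations summing to at most $V$. For fixed $d$, they bound the Huber loss of QATF by
\begin{equation}\label{old}
O_{\rm pr}\Big(n^{-\frac{2r}{2r+1}}V^{\frac2{2r+1}}\max\big\{1,V^{\frac{2r-1}{2r+1}}\big\}\Big).
\end{equation}
For growing $d$ and independent covariates, their bound is \eqref{old} multiplied by $d^{(2r+2)/(2r+1)}$.

The case $V\asymp d$, in which each component has variation of order one, shows what is left open. Their rate is then $d^{2+1/(2r+1)}n^{-2r/(2r+1)}$. With sub-Gaussian errors and independent covariates, Sadhanala and Tibshirani \cite{ST} obtain the optimal rate $dn^{-2r/(2r+1)}$. We ask how much of this gap is a real cost of heavy tails, and whether the answer changes when the covariates are dependent.

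\subsection{Summary of Contributions}

Throughout the paper,
\begin{equation}\label{R}
R_0=d^{\frac{2r-1}{2r+1}}V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}},\qquad R=R_0+\frac dn .
\end{equation}
Our main result, Theorem~\ref{t1}, shows that for $r\ge2$ the loss of QATF is $O_{\rm pr}(R+V\sqrt d/n)$ on every design for which least squares regression on additive polynomials is stable. It needs no independence, density, spacing or compatibility condition. It has exponential tails and also covers the penalized estimator.

Theorem~\ref{t2} improves the rate to $R$ for independent or weakly dependent covariates, and for all designs when $r=1$, provided $R\log^{10}n\to0$. The main term $R_0$ is smaller than the growing-dimension bound of \cite{ZRM} by the factor $d^{3/(2r+1)}\max\{1,V^{(2r-1)/(2r+1)}\}$.

Theorem~\ref{t3} gives matching lower bounds. In particular, no estimator avoids the term $V\sqrt d/n$ under dependence. To our knowledge this term has not been identified before. For $r\ge2$ and $V\asymp d$, the rates are as follows.
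\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
&Independent covariates&Dependent covariates\\\hline
Upper bound in \cite{ZRM}&$d^{2+1/(2r+1)}n^{-2r/(2r+1)}$&fixed $d$ only\\
This paper (minimax)&$dn^{-2r/(2r+1)}$&$dn^{-2r/(2r+1)}+d^{3/2}/n$\\\hline
\end{tabular}
\end{center}
Appendix~\ref{tech} describes the proof techniques and their sources. Appendix~\ref{related} reviews related work.

\section{QUANTILE TREND FILTERING FOR ADDITIVE MODELS}

\subsection{Notations}

The superscript $i$ indexes observations and the subscript $j$ indexes covariates. The letters $c,C$ denote positive constants whose values may change, and $a\lesssim b$ means $a\le Cb$. These constants depend only on $r$ and on the constants in the assumptions, and in the lower bounds also on $\tau$. We write $\aconv\cB$ for the convex hull of $\cB\cup-\cB$. For $\delta\in\R^n$, the restriction to an index set $S$ is $\delta_S$. As in \cite{MC,ZRM}, errors are measured by the Huber-type loss
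\[
\Delta^2(\delta)=\sum_{i=1}^n\min\{|\delta^i|,(\delta^i)^2\},\qquad \Delta_n^2=\Delta^2/n .
\]
Since $t\mapsto\min\{\sqrt{|t|},|t|\}$ is subadditive, $\Delta^2(\delta+\delta')\le2\Delta^2(\delta)+2\Delta^2(\delta')$.

\subsection{Model and Data Description}

Fix $\tau\in(0,1)$ and an integer $r\ge1$, and let $n>r$ and $d\le n$. We observe inputs $X^1,\dots,X^n\in[0,1]^d$, with no ties within a coordinate, and responses
\[
Y^i=\theta_0^i+\epsilon^i,\qquad \theta_0^i=\sum_{j=1}^df_{0j}(X^i_j).
\]
Given the inputs, the errors are independent and $\PP(\epsilon^i\le0)=\tau$. Probabilities are conditional on the inputs unless a distribution for them is specified.

\subsection{Quantile Additive Trend Filtering}

Fix $j$, let $x_1<\dots<x_n$ be the sorted values of the $j$th covariate, and view $v\in\R^n$ as a function on these points. In terms of divided differences, the $r$th order difference operator of \cite{ST,ZRM} is
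\[
(D_jv)_l=(r-1)!\,\big(v[x_{l+1},\dots,x_{l+r}]-v[x_l,\dots,x_{l+r-1}]\big),\qquad 1\le l\le n-r .
\]
Define the seminorm $J(\theta)=\min\{\sum_j\|D_j\theta_j\|_1:\sum_j\theta_j=\theta\}$, and let $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$. The constrained and penalized QATF estimators are any solutions of
\[
\widehat\theta\in\arg\min_{J(\theta)\le V}\sum_{i}\rho_\tau(Y^i-\theta^i),\qquad
\widehat\theta_\lambda\in\arg\min_{\theta}\Big\{\sum_{i}\rho_\tau(Y^i-\theta^i)+\lambda J(\theta)\Big\}.
\]
In \cite{ZRM} the components are also centered. This amounts to assuming $\one^\top\theta_0=0$ and imposing $\one^\top\theta=0$. All our results hold with or without centering.

\subsection{The Unpenalized Part of the Model}

The null space $\cP$ of $J$ consists of the evaluation vectors of additive polynomials of degree less than $r$. Its dimension is at most $rd$. Let $P$ be the orthogonal projection onto $\cP$, let $P^\perp=I-P$, and set
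\[
h=\max_iP_{ii},\qquad \Lambda=\max_{j\le d,\ t\in\R}\big\|P\one_{\{X_j>t\}}\big\|_\infty ,
\]
where $\one_{\{X_j>t\}}$ is the indicator vector of $\{i:X_j^i>t\}$. Thus $h$ is the maximal leverage of the polynomial regression, and $\Lambda$ is its largest fitted value, in absolute terms, when the response is a step function of one covariate. Both can be computed from the inputs. Since $P\one=\one$, the Cauchy--Schwarz inequality gives $1\le\Lambda\le\sqrt{nh}$.

\section{MAIN RESULTS}

The assumptions are stated in full in Appendix~\ref{assump}. Assumption~\ref{A} is the condition used in \cite{MC,ZRM}: each error distribution function grows away from its value at zero with slope at least $\lf$ on $[-L,L]$. It places no restriction on the tails. We put $c_0=\lf\min\{1,L\}/2$.

\subsection{Error Bounds for General Designs}

\begin{theorem}\label{t1}
Let $r\ge2$. There are constants $c,C>0$, depending only on $r,L,\lf$, with the following property. Suppose Assumption~\ref{A} holds, $V>0$, $J(\theta_0)\le V$ and $h\log^5(en)\le c$. Then for $1\le z\le c/h$, with probability at least $1-e^{-z}$,
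\begin{equation}\label{main}
\Delta_n^2(\widehat\theta-\theta_0)\le C\Big\{d^{\frac{2r-1}{2r+1}}V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}+\frac{d+z}n+\frac{\Lambda V(\sqrt d+z)}{n}\Big\}.
\end{equation}
If $2\lambda V/(c_0n)$ is at least the right-hand side of \eqref{main}, then $\Delta_n^2(\widehat\theta_\lambda-\theta_0)\le2\lambda V/(c_0n)$ with the same probability.
\end{theorem}

\begin{remark}
Let $d$ be fixed and let the inputs be i.i.d.\ from a fixed distribution, as in the first theorem of \cite{ZRM}. Take a basis of the additive polynomials, modulo null functions, that is orthonormal under this distribution. It is bounded, and its empirical Gram matrix tends to the identity. Hence $h=O_{\rm pr}(1/n)$ and $\Lambda=O_{\rm pr}(1)$. Theorem~\ref{t1} then replaces \eqref{old} by $O_{\rm pr}(V^{2/(2r+1)}n^{-2r/(2r+1)}+(1+V)/n)$.

Some condition on $h$ is necessary. If $P_{ii}=1$, the uncentered fit interpolates $Y^i$, and its loss can be arbitrarily large. The nonparametric parts of the components are subject to no condition and may be exactly collinear.
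\end{remark}

\subsection{Error Bounds for Weakly Dependent Covariates}

Assumption~\ref{B} asks for i.i.d.\ inputs whose marginal densities are bounded above and below, and for $\operatorname{Var}(\sum_jf_j(X_j))\gtrsim\sum_j\operatorname{Var}f_j(X_j)$. It includes the product designs of \cite{ST,ZRM}.

\begin{theorem}\label{t2}
Let $d$ and $V>0$ depend on $n$ in such a way that $R\log^{10}n\to0$. Suppose Assumption~\ref{A} holds and $J(\theta_0)\le V$. If either $r=1$ or Assumption~\ref{B} holds, then
\[
\Delta_n^2(\widehat\theta-\theta_0)=O_{\rm pr}\Big(d^{\frac{2r-1}{2r+1}}V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}+\frac dn\Big).
\]
\end{theorem}

\begin{remark}
Suppose $V\ge1$ and the growing-dimension bound of \cite{ZRM} stays bounded. Then $dV\lesssim n^{2r/(2r+1)}$, so $R$ decays polynomially and Theorem~\ref{t2} applies. For a given total budget $V$, the main term is sublinear in $d$. The linear dependence in \cite{ST} corresponds to $V\asymp d$.
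\end{remark}

\subsection{Minimax Lower Bounds}

For given inputs $X$, let
\[
\mathfrak M(X,t)=\inf_{\tilde\theta}\ \sup\ \PP\big(\Delta_n^2(\tilde\theta-\theta_0)\ge t\big).
\]
The infimum is over all estimators. The supremum is over $\theta_0$ with $J(\theta_0)\le V$ and $\one^\top\theta_0=0$, and over i.i.d.\ errors satisfying Assumption~\ref{A}. That assumption forces $L\lf\le\min\{\tau,1-\tau\}$, and we exclude the case of equality.

\begin{theorem}\label{t3}
Let $L\lf<\min\{\tau,1-\tau\}$. There are constants $c,C>0$, depending only on $r,\tau,L,\lf$, such that the following hold for all $V>0$.
\begin{enumerate}
\item[(a)] Let $r\ge2$ and $4\le d\le cn/\log^5(en)$. There is a distribution $Q_{n,d}$ on $[0,1]^d$ with uniform marginals such that, with probability at least $c$, i.i.d.\ inputs from $Q_{n,d}$ satisfy
\[
h\le Cd/n,\qquad\Lambda\le C,\qquad\mathfrak M\big(X,\,c(R+V\sqrt d/n)\big)\ge c .
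\]
\item[(b)] Let $r\ge2$, or let $r=1$ and $V\ge d/\sqrt n$. With probability at least $1-Ce^{-cn}$, i.i.d.\ uniform inputs satisfy $\mathfrak M(X,c\min\{R,1\})\ge c$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{t1} and~\ref{t3}(a) show that $R+V\sqrt d/n$ is the minimax rate in the worst case over designs with $h\le Cd/n$ and $\Lambda\le C$, at every radius $V$, and that QATF attains it. For $V\asymp d$, the last term dominates when $d\gg n^{2/(2r+1)}$. Uniformly consistent estimation is then possible exactly when $d=o(n^{2/3})$, however large $r$ is.

Neither heavy tails nor dependence produces this effect alone. With independent covariates the rate is $R$ by Theorem~\ref{t2}. With Gaussian errors, least squares attains $R$ on the very designs of part (a); see Remark~\ref{gauss}.
\end{remark}

\section{CONCLUSION}

QATF is minimax rate optimal jointly in $n$, $d$ and $V$ in the ranges above. Heavy tails do not change the rate under weak dependence. For $r\ge2$ they add exactly $V\sqrt d/n$ under the worst dependence.

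As in \cite{ZRM}, our bounds concern the Huber loss at the observed inputs. We do not claim that the dependence on $\Lambda$ is optimal when $\Lambda$ is unbounded, or that the powers of $\log n$ in the hypotheses are. For $r=1$ we prove optimality only when $V\ge d/\sqrt n$ and $R\log^{10}n\to0$.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{CONTRIBUTION OF PROOF TECHNIQUES}\label{tech}

The reduction to the width of a set localized by $\Delta^2$ is due to \cite{MC}. Both \cite{MC} and \cite{ZRM} then split off the polynomial part and apply $\|\delta\|_2^2\le\max\{1,\|\delta\|_\infty\}\Delta^2(\delta)$ to the whole localized set, which loses a factor depending on $V$. We make the conversion separately at each scale of a chaining argument. The main new step is Lemma~\ref{key}, which bounds the total cost of these conversions without logarithms.

Several ingredients are borrowed. Lemma~\ref{hull} follows the method of Maurey and Carl \cite{Carl}, applied level by level as in \cite{BP,SX}; see also \cite{Bel}. The variances in Lemma~\ref{lev} are ridge leverage scores \cite{AM}. Combining control of individual coordinates with the dual Sudakov inequality goes back to \cite{BLM}. Absorbing a fraction of a chaining sum into itself is in the spirit of \cite{vH}. That outliers can hide a signal supported on few observations was used for linear models in \cite{DNS,CD}. Lemma~\ref{heavy} builds such signals from smooth additive functions at the optimal cost in total variation.

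\section{PROOF SKETCH}

\textbf{Step 1.} We bound the Gaussian width $w$ of the localized set by Dudley's sum. At fine scales the total variation constraint suffices and gives $nR$.

\textbf{Step 2.} At the scale with $e^{m/2}$ cells, the loss controls the Euclidean diameter of a cell once the $m$ largest coordinates of its differences are controlled.

\textbf{Step 3.} For $r\ge2$ and any design, the $i$th largest leverage score of a suitable ridge regression is $O(\sqrt{d/i})$. Observations of low leverage therefore contribute only a small fraction of $w$. The remaining ones are few, and Maurey's method shows that they contribute $\Lambda V\sqrt d$.

\section{ASSUMPTIONS}\label{assump}

\begin{assumption}\label{A}
Given the inputs, the errors are independent. There are constants $L,\lf>0$ such that their distribution functions satisfy $F_i(0)=\tau$ and $|F_i(t)-\tau|\ge\lf|t|$ for $|t|\le L$.
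\end{assumption}

\begin{assumption}\label{B}
The inputs are i.i.d., and there are constants $b_1,b_2,\kappa>0$ such that all marginal densities lie in $[b_1,b_2]$ on $[0,1]$ and $\operatorname{Var}(\sum_jf_j(X_j))\ge\kappa\sum_j\operatorname{Var}f_j(X_j)$ for all bounded $f_1,\dots,f_d$.
\end{assumption}

\section{SUPPLEMENTARY LEMMAS FOR THEOREM~\ref{t1}}

For a bounded set $\mathcal S$ in a Euclidean space, let $w(\mathcal S)=\E\sup_{v\in\mathcal S}\langle g,v\rangle$, with $g$ standard Gaussian. Fix $T>0$ and put
\[
A=\{\delta\in\R^n:J(\delta)\le3V,\ \Delta^2(\delta)\le T\},\qquad w=w(A)<\infty .
\]
Let $\widehat M(\delta)=\sum_i\{\rho_\tau(\epsilon^i-\delta^i)-\rho_\tau(\epsilon^i)\}$ and $Z=\sup_{\delta\in A}\{\E\widehat M(\delta)-\widehat M(\delta)\}$.

\begin{lemma}[Localization]\label{loc}
Suppose Assumption~\ref{A} holds and $J(\theta_0)\le V$. On the event $Z<c_0T/2$, we have $\Delta^2(\widehat\theta-\theta_0)\le T$, and also $\Delta^2(\widehat\theta_\lambda-\theta_0)\le T$ for $\lambda=c_0T/(2V)$. Moreover, for $t>0$,
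\[
\E Z\le\sqrt{2\pi}\,w,\qquad\PP(Z\ge\E Z+t)\le\exp\Big(-\frac{t^2}{4\sup_{\delta\in A}\|\delta\|_2^2}\Big).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{A} and the monotonicity of $F_i$,
\[
\E\widehat M(\delta)=\sum_i\int_0^{\delta^i}(F_i(t)-\tau)\,dt\ge\lf\sum_i\int_0^{|\delta^i|}\min\{t,L\}\,dt\ge c_0\Delta^2(\delta).
\]
Suppose $\Delta^2(\widehat\theta-\theta_0)>T$. Some $\delta$ on the segment from $0$ to $\widehat\theta-\theta_0$ has $\Delta^2(\delta)=T$. It satisfies $J(\delta)\le2V$, and $\widehat M(\delta)\le0$ by convexity. Hence $Z\ge c_0T$.

Suppose next that $\widehat\theta_\lambda-\theta_0\notin A$, and let $\delta$ be the last point of $A$ on the corresponding segment. Convexity gives $\widehat M(\delta)+\lambda\{J(\theta_0+\delta)-J(\theta_0)\}\le0$. If $\Delta^2(\delta)=T$, the left side is at least $c_0T-Z-\lambda V$. Otherwise $J(\delta)=3V$, and it is at least $-Z+\lambda V$. In both cases $Z\ge c_0T/2$.

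The function $\rho_\tau$ is $1$-Lipschitz. Symmetrization and contraction \cite{LT} therefore bound $\E Z$ by twice the Rademacher width of $A$, and that width is at most $\sqrt{\pi/2}\,w$. The $i$th summand of $\widehat M(\delta)$ ranges over an interval of length $|\delta^i|$, so the tail bound is the functional Hoeffding inequality \cite[Theorem 3.26]{Wai}.
\end{proof}

Fix a covariate and relabel the observations so that its values are $x_1<\dots<x_n$. For $1\le l\le n-r$, the falling factorial vector \cite{Tib,WST} is
\[
a_l^i=q_l(x_i)\one\{i\ge l+1\},\qquad q_l(x)=\frac1{(r-1)!}\prod_{s=1}^{r-1}(x-x_{l+s}).
\]
We call these vectors, for all $d$ covariates, \emph{atoms}. Each is nondecreasing in its covariate and has values in $[0,1]$. Note that $a_l^i=0$ for $i\le l+r-1$. Thus:
\begin{equation}\label{poly}
\text{on an index interval not containing both $l$ and $l+r$, either $a_l\equiv0$ or $a_l\equiv q_l$.}
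\end{equation}
Evaluating the divided differences shows that $D_ja_l$ is the $l$th unit vector. Consequently
\begin{equation}\label{atoms}
A\subset\cP+3V\aconv\{\text{atoms}\}.
\end{equation}

\begin{lemma}[Multiscale dictionary]\label{dict}
There are families $\cB_\ell\subset\R^n$, $0\le\ell\le\log_2(2n)$, such that $A\subset\cP+CV\sum_\ell\aconv\cB_\ell$ and $|\cB_\ell|\le2rd2^\ell$. Each index lies in the support of at most $rd$ members of $\cB_\ell$, and every $b\in\cB_\ell$ satisfies
\[
\|b\|_\infty\lesssim2^{-\ell(r-1)},\qquad\|b\|_2\lesssim\sqrt n\,2^{-\ell(r-1/2)},\qquad\|P^\perp b\|_\infty\le3\Lambda\|b\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix a covariate and put $y_i=(x_i+(i-1)/n)/2\in[0,1)$. The \emph{groups} of level $\ell$ are the sets $\{i:k\le2^\ell y_i<k+1\}$, $0\le k<2^\ell$. Each group $G$ is the union of two children of level $\ell+1$, and its inputs span a length at most $2^{1-\ell}$. The $y_i$ are $1/(2n)$-separated, so $|G|\ge2$ implies $2^\ell<2n$ and $|G|\le4n2^{-\ell}$.

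For each such $G$, with smallest input $x_G$, each child $G'$ and each $0\le s<r$, put into $\cB_\ell$ the vector with entries
\[
2^{(1-\ell)(r-1-s)}(x_i-x_G)^s\,\one\{i\in G'\}.
\]
Do this for every covariate. The counts and the first two norm bounds follow. Each $b$ is nonnegative and nondecreasing on an interval and is zero elsewhere. It is therefore a combination of the vectors $\one_{\{X_j>t\}}$ with absolute coefficients summing to at most $2\|b\|_\infty$. This gives the third bound.

For an atom $a_l$, let $a^{(\ell)}=a_l\one_G$ if some group $G$ of level $\ell$ contains both $l$ and $l+r$, and let $a^{(\ell)}=0$ otherwise. Then $a_l=\sum_{\ell\ge0}(a^{(\ell)}-a^{(\ell+1)})$. A nonzero term of this sum is supported on $G$, and by \eqref{poly} it equals $0$ or $q_l$ on each child. The roots of $q_l$ lie within $2^{1-\ell}$ of $x_G$. Expanding $q_l$ in powers of $x-x_G$ shows that the term belongs to $2^r\aconv\cB_\ell$. Now use \eqref{atoms}.
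\end{proof}

For real $m>0$ and a seminorm $\|\cdot\|$, let $\ent_m(\mathcal S,\|\cdot\|)$ be the infimum of all $t$ such that $\mathcal S$ has a partition into at most $e^{m/2}$ cells of diameter at most $t$. The Euclidean norm is understood when none is shown. Indices add when partitions are refined, and $\ent_{m+m'}(\mathcal S+\mathcal S')\le\ent_m(\mathcal S)+\ent_{m'}(\mathcal S')$. Let $\mathbb D=\{1,2,4,\dots\}$. For an integer $m$, let $\|v\|_{(m)}$ be the Euclidean norm of the $m$ entries of $v$ that are largest in absolute value, or of all entries if there are fewer. This is a norm, and $\|v\|_{(m)}\le\min\{\|v\|_2,\sqrt m\|v\|_\infty\}$.

We use the following standard facts. The first three are in \cite[Chapters 3 and 11]{LT}.
\begin{itemize}
\item \emph{Dudley:} $w(\mathcal S)\lesssim\sum_{m\in\mathbb D}\sqrt m\,\ent_m(\mathcal S)$. Here $\ent_1$ is the diameter, since $e^{1/2}<2$.
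\item \emph{Sudakov:} $\ent_m(\mathcal S)\lesssim w(\mathcal S)/\sqrt m$.
\item \emph{Dual Sudakov:} if $\mathcal S$ has diameter $t$ in a Euclidean space with standard Gaussian vector $g$, then $\ent_m(\mathcal S,\|\cdot\|)\lesssim t\,\E\|g\|/\sqrt m$ for every seminorm.
\item \emph{Volume:} if $\mathcal S$ has diameter $t$ in dimension at most $N$, then $\ent_m(\mathcal S)\lesssim te^{-m/(2N)}$.
\end{itemize}
Also, if $\zeta\in\R^N$ has centered $\sigma$-sub-Gaussian entries, with any dependence, then
\begin{equation}\label{top}
\E\|\zeta\|_{(m)}\lesssim\sigma\sqrt{m\log(e+N/m)}.
\end{equation}
To see this, take expectations in $\|\zeta\|_{(m)}^2\le mt+\sum_i((\zeta^i)^2-t)_+$ with $t=C\sigma^2\log(e+N/m)$.

We say that a finite set $\mathcal C$ has \emph{sampling constant} $\sigma$ for a seminorm if $\E\|\sum_{k\le q}(\xi_k-\E\xi_k)\|\le\sigma\sqrt q$ for all $q$ and all i.i.d.\ $\xi_k$ with values in $\pm\mathcal C$. For the Euclidean norm one may take $\sigma=\max_{b\in\mathcal C}\|b\|_2$.

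\begin{lemma}[Sums of convex hulls]\label{hull}
Let $\mathcal S=\sum_{\ell\ge0}\aconv\mathcal C_\ell$ be a finite sum. Suppose $|\mathcal C_\ell|\le2rd2^\ell$ and $\mathcal C_\ell$ has sampling constant $\sigma2^{-s\ell}$, where $1/2\le s\le r$. Then:
\begin{enumerate}
\item[(i)] $\ent_m(\mathcal S,\|\cdot\|)\lesssim\sigma\sqrt{\log(e+d/m)/m}$ for all $m>0$.
\item[(ii)] For the Euclidean norm, $\ent_m(\mathcal S)\lesssim\sigma m^{-1/2}(d/m)^s$ for all $m\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\mathcal C$ have at most $N$ elements and sampling constant $\sigma$. Every point of $\aconv\mathcal C$ is within $\sigma/\sqrt q$ of an average of $q$ elements of $\pm\mathcal C$. There are at most $\binom{2N+q}q\le\{e(1+2N/q)\}^q$ such averages. Taking $q=\lfloor cm/\log(e+N/m)\rfloor$ gives
\begin{equation}\label{m1}
\ent_m(\aconv\mathcal C,\|\cdot\|)\lesssim\sigma\sqrt{\log(e+N/m)/m}.
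\end{equation}
If $q=0$, this holds because the diameter is at most $2\sigma$. In the Euclidean case with $m>2N$, apply \eqref{m1} at index $N$ and then the volume bound, to get $C\sigma N^{-1/2}e^{-m/(4N)}$. Hence, for every $p>0$ and all $m>0$,
\begin{equation}\label{m2}
\ent_m(\aconv\mathcal C)\le C_p\,\sigma m^{-1/2}(N/m)^p .
\end{equation}

For (i), give level $\ell$ the index $m_\ell=cm2^{-\ell/2}$, so that $\sum m_\ell\le m$. By \eqref{m1}, level $\ell$ contributes at most $C2^{-\ell/4}\sqrt{\ell+1}$ times the claimed bound.

For (ii), put $t_\ell=d2^\ell/m$ and $m_\ell=cm\min\{t_\ell,1/t_\ell\}^{1/4}$. Apply \eqref{m2} with $p=1/10$ if $t_\ell\ge1$, and with $p=2s$ otherwise. Relative to the claimed bound, level $\ell$ contributes at most $Ct_\ell^{1/4-s}\le Ct_\ell^{-1/4}$ in the first case and $Ct_\ell^{s/2-1/8}\le Ct_\ell^{1/8}$ in the second. Both series have bounded sums.
\end{proof}

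The definition \eqref{R} of $R_0$ is equivalent to the identity in
\begin{equation}\label{bal}
V\sqrt n\Big(\frac d{nR}\Big)^{r-1/2}\le V\sqrt n\Big(\frac d{nR_0}\Big)^{r-1/2}=nR_0\le nR .
\end{equation}

\begin{lemma}[Chaining with the Huber loss]\label{chain}
There is a constant $C_1=C_1(r)$ with the following property. Set
\[
u_m=\sqrt m\,\ent_m(A,\|\cdot\|_{(m)}),\qquad U=\Big(\sum_{m\in\mathbb D,\ m\le C_1nR}\sqrt{u_m}\Big)^2 .
\]
Then $w\le\vartheta T+C\vartheta^{-1}(nR+U)$ for every $\vartheta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $m>C_1nR\ge C_1d$, where $C_1\ge2$. Lemmas~\ref{dict} and~\ref{hull}(ii) give
\[
\ent_{m/2}(P^\perp A)\lesssim V\sqrt{n/m}\,(d/m)^{r-1/2}.
\]
Sudakov's inequality for $A$, followed by the volume bound in $\cP$, gives $\ent_{m/2}(PA)\lesssim wm^{-1/2}e^{-cm/d}$. By \eqref{bal}, these indices contribute at most $C(nR+e^{-cC_1}w)$ to Dudley's bound, with $C$ independent of $C_1$. Choose $C_1$ so that the coefficient of $w$ is at most $1/2$.

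Now let $\delta$ be a difference of two points of $A$, so that $\Delta^2(\delta)\le4T$. Outside its $m$ largest entries, $|\delta^i|\le\|\delta\|_{(m)}/\sqrt m$. Therefore
\[
\|\delta\|_2^2\le\|\delta\|_{(m)}^2+4T\big(1+\|\delta\|_{(m)}/\sqrt m\big),
\]
and so $\sqrt m\,\ent_m(A)\le u_m+2\sqrt{mT}+2\sqrt{Tu_m}$. Summing over dyadic $m\le C_1nR$ yields
\[
w\lesssim nR+U+\sqrt{nRT}+\sqrt{TU}.
\]
The arithmetic--geometric mean inequality completes the proof.
\end{proof}

\begin{remark}\label{gauss}
If $\|\delta\|_2^2$ replaces $\Delta^2(\delta)$ in the definition of $A$, the coarse terms are at most $2\sqrt{mT}$. Then $w\lesssim nR+\sqrt{nRT}$ on any design. The usual basic inequality gives the rate $R$ for constrained least squares with standard Gaussian errors. Thus $U$ is the only additional cost of heavy tails.
\end{remark}

For the rest of this section let $r\ge2$. Let $B$ be the matrix with columns $2^{\ell/2}b$, for all $\ell$ and $b\in\cB_\ell$. For $0<\gamma\le1$, consider the linear space
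\[
\mathcal W_\gamma=\{(\delta,\gamma\sqrt d\,\beta):\delta-B\beta\in\cP\},
\]
with the Euclidean norm of the ambient product space. Write its standard Gaussian vector as $(\eta,\gamma\sqrt d\,\zeta)$. The covariance of this vector is an orthogonal projection, so
\begin{equation}\label{cov}
\operatorname{Cov}(\eta)\preceq I,\qquad\operatorname{Cov}(\zeta)\preceq(\gamma^2d)^{-1}I .
\end{equation}
Let $S_\nu$ index the $\min\{\nu,n\}$ entries of $\eta$ with the largest variances.

\begin{lemma}[Decay of leverage on every design]\label{lev}
The $k$th largest variance among the entries of $\eta$ is at most $C\gamma^{-1}\sqrt{d/k}$. Consequently, for all integers $\nu,m\ge1$,
\[
\E\|\eta_{S_\nu^c}\|_{(m)}\lesssim\gamma^{-1/2}(d/\nu)^{1/4}\sqrt{m\log(e+\nu/m)} .
\]
\end{lemma}

\begin{proof}
For $k\le d$ the first claim follows from \eqref{cov}. Let $d<k\le n$ and $S=S_k$, and fix an integer $\ell_0\ge0$. Restrict $\cP$ and the families $\cB_\ell$ with $\ell<\ell_0$ to $S$. Let $\Pi$ be the orthogonal projection of $\R^S$ onto their span. Its rank is at most $Cd2^{\ell_0}$, so $\E\|\Pi\eta_S\|_2^2\lesssim d2^{\ell_0}$.

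Since $\eta-B\zeta\in\cP$, only the columns of $B$ of level at least $\ell_0$ contribute to $(I-\Pi)\eta_S$. By \eqref{cov}, Lemma~\ref{dict} and $r\ge2$,
\[
\E\|(I-\Pi)\eta_S\|_2^2\le\frac1{\gamma^2d}\sum_{i\in S}\sum_{\ell\ge\ell_0}2^\ell\sum_{b\in\cB_\ell}(b^i)^2\lesssim\frac{k2^{-\ell_0}}{\gamma^2}.
\]
Taking $2^{\ell_0}\asymp\gamma^{-1}\sqrt{k/d}$ gives $\E\|\eta_S\|_2^2\lesssim\gamma^{-1}\sqrt{kd}$. Dividing by $k$ proves the first claim. For the second, apply \eqref{top} to the entries with ranks in $(2^s\nu,2^{s+1}\nu]$ and sum over $s\ge0$.
\end{proof}

\begin{lemma}[Bounding $U$]\label{key}
For every $K\ge1$, with an implied constant independent of $K$,
\[
U\lesssim\Big\{K^{-1/4}+\sqrt{h\log(en)}\,\log^2(eKd)\Big\}(w+V\sqrt d)+\Lambda V\sqrt{Kd}.
\]
\end{lemma}

\begin{proof}
Put $W=w+V\sqrt d$. Fix $m\in\mathbb D$ and set
\[
t=Kd/m,\qquad\mu=\log(e+t),\qquad\gamma=\mu^{-1/2}.
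\]
By Lemma~\ref{dict}, for each $\delta\in A$ we can choose $\beta(\delta)$ with $\delta-B\beta(\delta)\in\cP$, whose block of level $\ell$ has $\ell_1$ norm at most $CV2^{-\ell/2}$. Apply Sudakov's inequality to $A$, and Lemma~\ref{hull}(i) with $s=1/2$ to these coefficient vectors. This partitions $A$ into at most $e^{m/4}$ cells. On each cell, $\delta$ has Euclidean diameter $O(w/\sqrt m)$ and $\beta(\delta)$ has Euclidean diameter $O(V\sqrt{\mu/m})$.

The map $\delta\mapsto(\delta,\gamma\sqrt d\,\beta(\delta))$ sends each cell to a subset of $\mathcal W_\gamma$ of diameter $O(W/\sqrt m)$. Let $\|\cdot\|_*$ be any seminorm on $\R^n$, viewed as a seminorm on $\mathcal W_\gamma$ through the first component. The dual Sudakov inequality in $\mathcal W_\gamma$ gives
\begin{equation}\label{star}
\ent_{3m/4}(A,\|\cdot\|_*)\lesssim\frac Wm\,\E\|\eta\|_* .
\end{equation}

\emph{Case $t<1$.} Here $\gamma\asymp1$. By Lemma~\ref{lev}, both $\E\|\eta_{S_m}\|_2$ and $\E\|\eta_{S_m^c}\|_{(m)}$ are $O((md)^{1/4})$. Taking $\|\cdot\|_*=\|\cdot\|_{(m)}$ in \eqref{star} gives
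\begin{equation}\label{u1}
u_m\lesssim W(d/m)^{1/4}=K^{-1/4}Wt^{1/4}.
\end{equation}

\emph{Case $t\ge1$.} Let $\nu=\lceil Kdt\rceil$ and $S=S_\nu$. Then $\nu/m\le2t^2$, so $\log(e+\nu/m)\lesssim\mu$. We have
\[
\|\delta\|_{(m)}\le\|\delta\|_*+\|(P^\perp\delta)_S\|_{(m)},\qquad\text{where }\|\delta\|_*=\|\delta_{S^c}\|_{(m)}+\|P\delta\|_{(m)} .
\]
By \eqref{cov}, the entries of $P\eta$ have variance at most $h$. With Lemma~\ref{lev}, this gives
\[
\E\|\eta\|_*\lesssim\sqrt m\,\big\{(Kt)^{-1/4}\mu^{3/4}+\sqrt{h\log(en)}\big\}.
\]
The seminorm $\|(P^\perp\,\cdot\,)_S\|_{(m)}$ vanishes on $\cP$. By Lemma~\ref{dict}, Hoeffding's lemma and \eqref{top}, the family $\cB_\ell$ has sampling constant $C\Lambda2^{-\ell}\sqrt{m\mu}$ for it. Lemma~\ref{hull}(i) therefore partitions $A$ into at most $e^{m/8}$ cells of diameter $O(\Lambda V\mu)$ in this seminorm.

Take the common refinement with the partition in \eqref{star}. It has at most $e^{m/2}$ cells. Using $\sqrt m=\sqrt{Kd/t}$ and $\mu\lesssim t^{1/8}$, we obtain
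\begin{equation}\label{u2}
u_m\lesssim\big(K^{-1/4}W+\Lambda V\sqrt{Kd}\big)t^{-1/8}+W\sqrt{h\log(en)} .
\end{equation}

Now sum the square roots of \eqref{u1} and \eqref{u2} over $m\in\mathbb D$. The powers of $t$ give bounded geometric series, and the last term of \eqref{u2} occurs $O(\log(eKd))$ times. Squaring the sum proves the lemma.
\end{proof}

\section{PROOF OF THEOREM~\ref{t1}}

\begin{proof}
Apply Lemma~\ref{chain} with $\vartheta=c_0/44$ and insert Lemma~\ref{key}. Since $d\le n$, we have $\log(eKd)\le\log(eK)\log(en)$. Choose first $K$ large, and then the constant $c$ in $h\log^5(en)\le c$ small, so that the resulting coefficient of $w$ on the right is at most $1/2$. Then
\[
w\le c_0T/22+C(nR+\Lambda V\sqrt d).
\]
If $T\ge C(nR+\Lambda V\sqrt d)$ with $C$ large enough, it follows that $w\le c_0T/11$ and $\E Z\le c_0T/4$.

It remains to bound the radius of $A$. Each atom is a convex combination of step vectors $\one_{\{X_j>t\}}$, the zero vector included. So \eqref{atoms} gives $\|P^\perp\delta\|_\infty\le6\Lambda V$ for $\delta\in A$. Also $\|P\delta\|_\infty\le\sqrt h\|\delta\|_2$. Hence $\|\delta\|_2^2\le T(1+6\Lambda V+\sqrt h\|\delta\|_2)$, which implies
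\[
\|\delta\|_2^2\le2T(1+6\Lambda V)+hT^2 .
\]
By Lemma~\ref{loc},
\[
\PP(Z\ge c_0T/2)\le\exp\Big(-c\min\Big\{\frac T{1+\Lambda V},\frac1h\Big\}\Big).
\]
This is at most $e^{-z}$ if, in addition, $T\ge C(1+\Lambda V)z$ and $z\le c/h$. Both requirements on $T$ hold whenever $T/n$ is at least the right-hand side of \eqref{main}. Lemma~\ref{loc} now gives both claims, with $T=2\lambda V/c_0$ in the penalized case.
\end{proof}

\section{PROOF OF THEOREM~\ref{t2}}

We use the matrix Chernoff inequality \cite{Tro} in the following form. Let $\Phi_i\in\R^q$ be independent, with $\|\Phi_i\|_2^2\le H$ and $\E\Phi_i\Phi_i^\top\succeq\kappa I$. Then $n^{-1}\sum_i\Phi_i\Phi_i^\top\succeq\kappa I/2$ with probability at least $1-qe^{-n\kappa/(8H)}$.

\begin{proof}
We show that, on a set of designs whose probability tends to one,
\begin{equation}\label{goal}
U\lesssim nR+w\sqrt{R\log^{10}n}\qquad\text{for all }T>0 .
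\end{equation}
Given this, Lemma~\ref{chain} yields $w\le2\vartheta T+C\vartheta^{-1}nR$ for each fixed $\vartheta$ and all large $n$. Take $T=nR/\vartheta^2$. Since $Z\ge0$, Markov's inequality gives $\PP(Z\ge c_0T/2)\le C\vartheta$, and Lemma~\ref{loc} proves the theorem. The sum defining $U$ has $O(\log n)$ terms, so $U\lesssim\log^2n\,\max_{m\le C_1nR}u_m$.

\emph{Case 1: Assumption~\ref{B} holds.} Let $k=\lceil nR\log^5n/d\rceil$, so that $dk/n\le2R\log^5n=o(\log^{-5}n)$. Divide $[0,1]$ into $k$ equal intervals. Let $\mathcal E$ be the space of additive functions whose components are polynomials of degree less than $r$ on each interval. Write $f\in\mathcal E$ as $\E f+\sum_jf_j$ with $\E f_j=0$. The lower density bound gives $\|f_j\|_\infty\lesssim\sqrt k\|f_j\|_{L_2}$. Cauchy--Schwarz and Assumption~\ref{B} then give $\|f\|_\infty^2\lesssim dk\|f\|_{L_2}^2$.

Apply the matrix Chernoff inequality to an orthonormal basis of $\mathcal E$. With probability tending to one, $\sum_if(X^i)^2\ge n\|f\|_{L_2}^2/2$ for all $f\in\mathcal E$. The projection $\Pi$ onto the evaluation vectors of $\mathcal E$ then satisfies $\max_i\Pi_{ii}\lesssim dk/n\lesssim R\log^5n$. By the scalar Chernoff bound, we may also assume that each interval contains at most $2b_2n/k$ values of each covariate.

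By \eqref{poly}, an atom $a$ agrees with a polynomial on all the intervals except at most one, and on that one $|a^i|\le k^{-(r-1)}$. Hence $\|(I-\Pi)a\|_2\lesssim\sqrt n\,k^{-(r-1/2)}$. There are at most $n^2$ atoms and $I-\Pi$ annihilates $\cP$. So \eqref{atoms} and \eqref{bal} give
\[
w((I-\Pi)A)\lesssim V\sqrt{n\log n}\;k^{-(r-1/2)}\le nR/\log^2n .
\]
Apply Sudakov's inequality to $A$, and then the dual Sudakov inequality to each cell with the seminorm $\|\Pi\,\cdot\,\|_{(m)}$. Refine by Sudakov's partition of $(I-\Pi)A$. Since $\E\|\Pi g\|_{(m)}\lesssim(mR\log^6n)^{1/2}$, we get
\[
u_m\lesssim w\sqrt{R\log^6n}+nR/\log^2n ,
\]
which proves \eqref{goal}.

\emph{Case 2: $r=1$.} Now $\cP$ consists of the constant vectors. Thus $\|P\delta\|_\infty\le\|\delta\|_2/\sqrt n$ and $\|P^\perp v\|_\infty\le2\|v\|_\infty$. Let $B_0$ have as columns all the vectors of Lemma~\ref{dict}, without weights. For $\delta\in A$ we have $P^\perp\delta=P^\perp B_0\beta$, where each of the $O(\log n)$ blocks of $\beta$ has $\ell_1$ norm at most $CV$. The set of such $\beta$ has Gaussian width $O(V\log^{3/2}n)$. The entries of $B_0g$ have variance $O(d\log n)$, so $\E\|B_0g\|_\infty\lesssim\sqrt d\log n$. The two Sudakov inequalities give
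\[
\ent_{m/2}(P^\perp A,\|\cdot\|_\infty)\lesssim\frac{V\sqrt d\log^{5/2}n}m,\qquad\ent_{m/2}(PA,\|\cdot\|_\infty)\lesssim\frac w{\sqrt{mn}} .
\]
Hence $u_m\lesssim V\sqrt d\log^{5/2}n+w\sqrt R$ for $m\le C_1nR$. Since $V\sqrt d\le nR^{3/2}$ and $R\log^9n\to0$, \eqref{goal} follows.
\end{proof}

\section{SUPPLEMENTARY LEMMAS FOR THEOREM~\ref{t3}}

If $v$ is the evaluation vector of $f\in C^r[0,1]$ along covariate $j$, the mean value theorem for divided differences gives
\begin{equation}\label{smooth}
\|D_jv\|_1\le\frac{\|f^{(r)}\|_\infty}r\sum_l(x_{l+r}-x_l)\le\|f^{(r)}\|_\infty .
\end{equation}
Choose $p_0\in(0,1)$ with $L\lf<(1-p_0)\min\{\tau,1-\tau\}$. Fix a smooth positive density $\varphi$ with $\tau$-quantile zero, which is at least $\lf/(1-p_0)$ on $[-L,L]$ and proportional to a Gaussian density outside a compact set. It satisfies Assumption~\ref{A}. Since $(\log\varphi)''$ is bounded, two shifts of $\varphi$ at distance $t$ have Kullback--Leibler divergence at most $Ct^2$.

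The first lemma is a standard packing argument, as in \cite{ST}, adapted to the Huber loss.

\begin{lemma}\label{light}
Let the inputs be i.i.d., with independent uniform odd-numbered coordinates. Suppose $r\ge2$ or $V\ge d/\sqrt n$. Then $\mathfrak M(X,c\min\{R,1\})\ge c$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
Note that $R_0\ge d/n$ if and only if $V\ge d/\sqrt n$. In that case let $k=\lfloor(n/d)\min\{R_0,1\}\rfloor$, and let $\psi\ne0$ be smooth, supported in $(0,1)$ and odd about $1/2$. Otherwise let $k=1$ and $\psi(x)=x-1/2$. In both cases $dk\le n$ and $dk/n\asymp\min\{R,1\}$.

Put $N=\lceil d/2\rceil k$ and $\alpha=c_1\sqrt{k/n}$, with $c_1\le1$. For $\omega\in\{\pm1\}^N$ define
\[
f_\omega(x)=\alpha\sum_{j\text{ odd}}\sum_{s=1}^k\omega_{js}\,\psi(kx_j-s+1).
\]
Let $\theta_\omega$ be its evaluation vector minus its empirical mean. In the first case, \eqref{smooth} and \eqref{bal} give $J(\theta_\omega)\le Cd\alpha k^r\le Cc_1V\le V$ for small $c_1$. In the second case $J(\theta_\omega)=0$.

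By the Varshamov--Gilbert lemma \cite[Lemma 4.7]{Mas}, for any $0<c_2\le1/8$ there is a set $\Omega$ of $\lceil e^{c_2N}\rceil\ge2$ sign vectors at pairwise Hamming distance at least $N/4$. For distinct $\omega,\omega'\in\Omega$, the variable $\xi=(f_\omega-f_{\omega'})(X^1)/\alpha$ is a sum of $\lceil d/2\rceil$ independent, bounded, symmetric terms. It satisfies $\E\xi^2\gtrsim d$ and $\E\xi^4\lesssim d^2$. By the Paley--Zygmund inequality, $\PP(\xi\ge c\sqrt d)=\PP(\xi\le-c\sqrt d)\ge c$.

Except with probability $2e^{-cn}$, each of these two events occurs at $cn$ or more inputs. After subtracting any constant, $f_\omega-f_{\omega'}$ therefore still has absolute value at least $c\alpha\sqrt d$ at $cn$ inputs. Since $\alpha\sqrt d\le1$,
\[
\Delta_n^2(\theta_\omega-\theta_{\omega'})\gtrsim\alpha^2d .
\]
Hoeffding's lemma gives $\E\exp\{f_\omega(X^1)^2/(C\alpha^2d)\}\le2$. Hence $\|\theta_\omega\|_2^2\lesssim n\alpha^2d=c_1^2dk$ except with probability $e^{-n}$. As $N\le n$, for small $c_2$ both bounds hold throughout $\Omega$ with probability at least $1-Ce^{-cn}$.

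Fix such inputs and take errors with density $\varphi$. For small $c_1$, all pairwise divergences are at most $Cc_1^2dk\le\frac12\log|\Omega|$. Birg\'e's lemma \cite[Corollary 2.18]{Mas} bounds the worst-case success probability of any test by the larger of $2e/(2e+1)$ and the maximal divergence divided by $\log|\Omega|$. So every test errs with probability at least $1/(2e+1)$ under some $\omega$. The separation above completes the proof.
\end{proof}

We now define $Q_{n,d}$. Let $d'=\lfloor d/2\rfloor\ge2$ and $N_0=\max\{2,\lfloor c_3d'\rfloor\}$, where $c_3$ is a small absolute constant. With probability $N_0/n$, an input is \emph{exceptional} and is uniform on $[0,1]^d$. Otherwise it is \emph{ordinary}: its odd-numbered coordinates are independent and uniform, and
\[
X_{2j}=X_{2j-1}+\tfrac12\pmod 1,\qquad j=1,\dots,d'.
\]
All marginals are uniform, and Lemma~\ref{light} applies. The next two lemmas assume the conditions of Theorem~\ref{t3}(a).

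\begin{lemma}[The polynomial part is stable]\label{stable}
With probability at least $1-C/n$, i.i.d.\ inputs from $Q_{n,d}$ satisfy $h\le Cd/n$ and $\Lambda\le C$.
\end{lemma}

\begin{proof}
Condition on which inputs are exceptional. The inputs remain independent. The \emph{blocks} of covariates $\{2j-1,2j\}$, together with $\{d\}$ when $d$ is odd, are now independent as well.

Let $\phi_1,\dots,\phi_{r-1}$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$, and let $\Phi_i=(1,(\phi_s(X^i_j))_{j,s})$. Then $\|\Phi_i\|_2^2\lesssim d$, and $\E\Phi_i\Phi_i^\top$ is block diagonal. Each diagonal block is an identity or one fixed matrix coming from an ordinary pair. That matrix is nonsingular. Indeed, suppose polynomials $p,q$ of mean zero satisfy $p(x)+q(x+\frac12\bmod1)=0$ almost everywhere. Then $q(x+\frac12)=-p(x)=q(x-\frac12)$ as polynomials, so $q$ is periodic and $p=q=0$. The matrix Chernoff inequality gives
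\begin{equation}\label{gram}
n^{-1}\sum_i\Phi_i\Phi_i^\top\succeq cI
\end{equation}
with probability at least $1-C/n$. On this event $h\lesssim d/n$.

Fix a block. Let $P_0$ project onto the constants and the additive polynomials of degree less than $r$ in the covariates outside the block. It is independent of the block, and $\sum_l(P_0)_{il}^2=(P_0)_{ii}\le h$. For $j$ in the block, set
\[
\xi_{ij}=\sup_{0\le t\le1}\Big|\sum_l(P_0)_{il}\big(\one\{X^l_j>t\}-(1-t)\big)\Big| .
\]
Given $P_0$, symmetrization and L\'evy's maximal inequality yield $\E\xi_{ij}\lesssim\sqrt{(P_0)_{ii}}$. The bounded differences inequality then gives $\xi_{ij}\lesssim\sqrt{(P_0)_{ii}\log n}$ with probability at least $1-n^{-3}$. Take a union bound over all $i,j$. Since $P_0\one=\one$ and $h\log n\lesssim1$, we obtain $\|P_0\one_{\{X_j>t\}}\|_\infty\lesssim1$ for all blocks, all $j$ in the block and all $t$.

The range of $P-P_0$ consists of the vectors $y=(I-P_0)\sum_{j,s}\alpha_{js}\phi_s(X_j)$, with $j$ in the block. Each $\phi_s$ has bounded variation, so the preceding bound gives $\|y\|_\infty\lesssim\|\alpha\|_2$. By \eqref{gram}, $\|y\|_2\gtrsim\sqrt n\|\alpha\|_2$. Hence $\|y\|_\infty\lesssim\|y\|_2/\sqrt n$ on this range, and $\|(P-P_0)\one_{\{X_j>t\}}\|_\infty\lesssim1$. Adding the two bounds gives $\Lambda\lesssim1$.
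\end{proof}

\begin{lemma}[Signals hidden by outliers]\label{heavy}
Let $H=c_4V/\sqrt d$, where $c_4$ is a small constant. With probability at least $c$, i.i.d.\ inputs from $Q_{n,d}$ satisfy $\mathfrak M(X,c\,d\min\{H,H^2\}/n)\ge c$.
\end{lemma}

\begin{proof}
The number $N$ of exceptional inputs is binomial with integer mean $N_0$. So $\max\{2,N_0/2\}\le N\le N_0$ with probability at least $c$. Condition on such a set of exceptional indices.

The additive functions
\[
\psi_j(x)=\cos(2\pi x_{2j-1})+\cos(2\pi x_{2j}),\qquad j\le d',
\]
vanish at every ordinary input. Their values at the exceptional inputs form an $N\times d'$ matrix $\Psi$, whose entries are i.i.d., bounded, centered and of variance one. By \cite[Theorem 4.6.1]{Ver}, its smallest singular value is at least $\sqrt{d'}-C(\sqrt N+2)$ with probability at least $1-2e^{-4}$. This is at least $\sqrt{d'}/2$ when $c_3$ is small and $d'$ exceeds an absolute constant. For the finitely many remaining pairs $N\le d'$, the matrix has rank $N$ almost surely, because its entries have a density. So in all cases the smallest singular value is at least $c\sqrt d$ with probability at least $1/2$.

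On this event, every $y\in[-H,H]^N$ equals $\Psi\alpha$ for some $\alpha$ with
\[
\|\alpha\|_1\le\sqrt d\,\|\alpha\|_2\lesssim\|y\|_2\le H\sqrt d .
\]
Let $\theta$ equal $y$ at the exceptional inputs and zero elsewhere. It is the evaluation vector of $\sum_j\alpha_j\psi_j$. By \eqref{smooth}, $J(\theta)\le2(2\pi)^r\|\alpha\|_1\le V$ for small $c_4$.

Form $\lfloor N/2\rfloor\gtrsim d$ disjoint pairs of exceptional inputs. Give pair $s$ the values $(H\omega_s,-H\omega_s)$, with independent uniform signs $\omega_s$, and set $\theta_0$ to zero elsewhere. Then $J(\theta_0)\le V$ and $\one^\top\theta_0=0$. Let each error be drawn from $\varphi$ with probability $1-p_0$, equal $-H$ with probability $p_0\tau$, and equal $H$ with probability $p_0(1-\tau)$. This law satisfies Assumption~\ref{A}.

Call a pair \emph{masked} if both its responses are zero. This has probability $p_1=p_0^2\tau(1-\tau)$ under either sign. The fraction of masked pairs lies in $[0,1]$ and has mean $p_1$, so it is at least $p_1/2$ with probability at least $p_1/2$. Given the data, the signs of the masked pairs are independent and uniform. At the first input of each such pair, any estimate is at distance at least $H$ from one of the two values $\pm H$. So with conditional probability at least $1/2$, the estimator errs by at least $H$ on at least half of the masked pairs.

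Thus $\Delta_n^2(\tilde\theta-\theta_0)\gtrsim d\min\{H,H^2\}/n$ with probability at least $p_1/4$ on average over $\omega$. The same then holds for some fixed $\omega$.
\end{proof}

\section{PROOF OF THEOREM~\ref{t3}}

\begin{proof}
Part (b) is Lemma~\ref{light}. In part (a), a small $c$ forces $n$ to be large. The conclusions of Lemmas~\ref{light}, \ref{stable} and~\ref{heavy} therefore hold together with probability bounded away from zero.

If $H\ge1$, Lemma~\ref{heavy} gives a lower bound of order $V\sqrt d/n$. If $H<1$, then $V\sqrt d/n\lesssim d/n\le\min\{R,1\}$, and Lemma~\ref{light} gives one. In either case the two lemmas yield a lower bound of order $\min\{R,1\}+V\sqrt d/n$.

This is comparable to $R+V\sqrt d/n$. Indeed, if $R_0\le1$ then $R\le2$. If $R_0>1$, then
\[
R_0\le R_0^{r+1/2}=\frac{V\sqrt d}n\Big(\frac dn\Big)^{r-1}\le\frac{V\sqrt d}n .\qedhere
\]
\end{proof}

\section{RELATED WORKS}\label{related}

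\subsection{Review of Additive Models}

Sadhanala and Tibshirani \cite{ST} developed additive trend filtering for mean regression. Their growing-dimension theory assumes a product design. Tan and Zhang \cite{TZ} study sparse additive models with total variation penalties, and their fast rates use compatibility conditions. Ferrere, Gamboa and Loubes \cite{FGL} obtain minimax rates for Sobolev-type classes with growing $d$ and dependent covariates. They assume Gaussian errors and a joint density bounded above and below uniformly in $d$.

\subsection{Review of Quantile and Robust Regression}

Global risk bounds for univariate quantile trend filtering are due to \cite{MC}, and pointwise bounds for $r=1$ appear in \cite{GC}. Additive quantile regression with smooth components is studied in \cite{HL}, under sparsity in \cite{Kato}, and online in \cite{Zhan}. The only earlier risk bounds for QATF that we know of are those of \cite{ZRM}.

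For linear regression with outliers, \cite{DNS,CD} show that the error can be unbounded when the column span contains nearly sparse vectors. In our model the total variation budget limits how large such vectors can be, and Theorems~\ref{t1} and~\ref{t3} show that their worst-case cost is $V\sqrt d/n$.

\end{document}
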